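\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bt}{\bm\theta}
\newcommand{\et}{\tilde{\bm\theta}}
\newcommand{\M}{\mathcal M}

\begin{document}

\title{A Short Proof of Faster Convergence for\\ Multi-Task Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-task gradient descent minimizes several functions at once while
exchanging parameters among them. Bai, Gupta, and Ong gave a condition under
which it converges faster than gradient descent without transfer. Their proof
rests on an eigenvalue comparison through Weyl's inequalities and their
equality case. This paper shows that the comparison is unnecessary. A sum of
squares makes every step a contraction, and the condition itself then forces a
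strictly better guaranteed rate. This proves the theorem, as a comparison of
guaranteed rates, from a subset of its original hypotheses. The original proof
also asserts a tighter error bound at the end of the transfer stage. That
assertion is false with the printed constant, and the same short argument
proves it with a corrected one. For quadratic objectives, we deduce a strict
improvement of the actual worst-case error. Two examples show that the
correction is needed, and that the theorem cannot be read as a comparison of
two runs from the same initial point.
\end{abstract}

\begin{IEEEkeywords}
Multi-task optimization, gradient descent, parameter transfer, linear
convergence.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{areto} multi-task learning looks for a collection of models
that realize different compromises among conflicting losses. Scalarizing the
losses with $N$ weight vectors yields $N$ related subproblems. In \cite{bgo},
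Bai, Gupta, and Ong solve them together by \emph{multi-task gradient descent}
(MTGD), which mixes the parameters of different subproblems up to an iteration
$T_0$ and runs ordinary gradient descent afterwards. Their main result
\cite[Theorem~1]{bgo} says that transfer speeds up convergence when $T_0$
satisfies a certain inequality.

The word ``faster'' is not defined in that statement. Its proof compares
guarantees, and it reaches two conclusions. First, the contraction factor
$\eta_1$ with transfer is smaller than the factor $\eta_2$ without it. Second,
the upper bound on the error at iteration $T_0$ is smaller with transfer. Most
of the work goes into the first conclusion. It takes two applications of Weyl's
inequalities, their equality case, a description of the fixed vectors of the
transfer matrix, and an assumption that the Hessians differ.

In this paper, we remove all of these ingredients. Once $\eta_1<1$ is known,
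the assumed inequality says that a nonnegative multiple of
$\eta_2^{T_0}-\eta_1^{T_0}$ exceeds a nonnegative number, so it already yields
$\eta_1<\eta_2$. The paper makes three contributions:
\begin{itemize}
\item We prove the faster guaranteed rate under the inequality of \cite{bgo}
exactly as printed. The proof uses one sum of squares and one scalar recursion.
It does not assume that the Hessians differ, or that the transfer matrices come
from a finite set.
\item The same proof gives the tighter bound at $T_0$ after one constant is
corrected. For quadratic objectives, this becomes a comparison of actual
worst-case errors.
\item We show that two stronger statements are false, and therefore not
provable by any method: the tighter bound at $T_0$ with the printed constant,
and the claim that MTGD outruns gradient descent from the same initial point.
\end{itemize}

Section~II reviews earlier analyses, and Section~III fixes the notation.
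Section~IV contains the theorem, its complete proof, and two complements.
Section~V works out the counterexamples, and Section~VI concludes.

\section{Background}

\subsection{Multi-Task Gradient Descent}
The iteration was introduced for multi-label learning in \cite{bohg}, where its
error was bounded in a block maximum norm. A faster-convergence analysis and an
extension to evolution strategies followed in \cite{blgo}. We have not examined
the proof in \cite{blgo}; our comparisons and corrections concern \cite{bgo},
which brought the method to Pareto multi-task learning. We know of no later
proof of the theorem of \cite{bgo}. The error recursion \eqref{rec} below comes
from \cite{bohg,bgo}, and the use of the initial gradient to bound the initial
error from below comes from \cite{bgo}. Both are rederived here. For a
different transfer scheme, \cite[Remark~2.4]{ctl} also points out that ordering
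two relaxed upper bounds need not order the methods on a given instance.

\subsection{Decentralized Optimization}
While transfer is active, MTGD has the form of decentralized gradient descent
\cite{no,yly}. For symmetric mixing in least-mean-squares estimation,
\cite[Theorem~1]{ts} showed that the eigenvalues of the cooperative mean error
recursion are at most those of the non-cooperative one. More recently,
\cite{lm} organized the analysis of decentralized gradient descent around
contractions and the classical mean Hessian identity. We adopt this viewpoint.
The sum of squares that we use is the standard quadratic form of a graph
Laplacian.

\section{Preliminaries}

\subsection{The Two Iterations}
Let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be twice continuously
differentiable, with $\xi I\preceq\nabla^2f_i\preceq LI$ for some
$0<\xi\le L$. These constants are written $\underline{\xi_i}$ and
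$\bar L_{f_i}$ in \cite{bgo}. Let $\theta_i^*$ minimize $f_i$. The vectors
$\bt$, $\bt^*$, and $\nabla\bm f(\bt)$ in $\mathbb R^{dN}$ stack the blocks
$\theta_i$, $\theta_i^*$, and $\nabla f_i(\theta_i)$, and $\et=\bt-\bt^*$ is the
error. Vector norms are Euclidean. The spectral radius $\rho(A)$ of a symmetric
matrix is its operator norm, and it equals $\max_{\|x\|=1}|x^\top Ax|$.

The transfer matrix $\M^t$ consists of $d\times d$ diagonal blocks $M^t_{ij}$
with diagonal entries $M^t_{ij,k}$. Starting from $\bt^0=\bt^0_s$, the
iterations with and without transfer are
\begin{align}
\bt^{t+1}&=\M^t\bt^t-\alpha\nabla\bm f(\bt^t),\label{mtgd}\\
\bt_s^{t+1}&=\bt_s^t-\alpha\nabla\bm f(\bt_s^t).\label{gd}
\end{align}
Let $H(\bt)$ be block diagonal, with blocks
$\int_0^1\nabla^2f_i(\theta_i^*+\mu(\theta_i-\theta_i^*))\,d\mu$. Since
$\nabla\bm f(\bt^*)=0$, the fundamental theorem of calculus gives
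\begin{equation}\label{mh}
\nabla\bm f(\bt)=H(\bt)\et,\qquad \xi I\preceq H(\bt)\preceq LI.
\end{equation}
In particular,
\begin{equation}\label{gr}
g:=\|\nabla\bm f(\bt^0)\|/L\ \le\ r:=\|\et^0\|.
\end{equation}

\subsection{Contraction Factors and Error Bounds}
Write $H^t=H(\bt^t)$ and $H^t_s=H(\bt^t_s)$. Fix an integer $T_0\ge1$ and a
horizon $K\in\{T_0,T_0+1,\dots,\infty\}$, and set
\begin{align*}
\eta_1&=\sup_{0\le t<K}\rho(\M^t-\alpha H^t),\\
\eta_2&=\sup_{0\le t<K}\max\{\rho(I-\alpha H^t),\rho(I-\alpha H^t_s)\}.
\end{align*}
The range of $t$ is not specified in \cite{bgo}, so we cover every choice.
Taking $K=\infty$ uses all iterations, and taking $K=T_0$ uses those that lead
up to $\bt^{T_0}$. Also, \cite{bgo} uses one symbol for $H^t$ and $H^t_s$, so
we include both in $\eta_2$. If only one of them is included, the proof below
is unchanged, except that the bounds on $\et_s^t$ need $H_s^t$.

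The disagreement among the minimizers is measured by
\begin{equation*}
b_0=\max_{i,j}\|\theta_i^*-\theta_j^*\|,\qquad
\beta=\max_{0\le t\le T_0}\|(I-\M^t)\bt^*\|.
\end{equation*}
The two error bounds to be compared are $V_t=\eta_2^t\,r$ and
\begin{equation}\label{U}
U_0=r,\qquad U_{t+1}=
\begin{cases}\eta_1U_t+\beta,&t\le T_0,\\ \eta_1U_t,&t>T_0.\end{cases}
\end{equation}

\section{MTGD and Its Theoretical Analysis}

\subsection{Faster Convergence from a Contraction}
Inequality \eqref{C} below is condition (10) of \cite{bgo}, unchanged.

\begin{theorem}\label{main}
Suppose that $0<\alpha<1/(2L)$ and that, for all $i,j,k,t$,
\begin{subequations}\label{Mc}
\begin{align}
&M^t_{ij,k}=M^t_{ji,k}\ge0,\qquad M^t_{ii,k}\ge\tfrac12,\\
&\textstyle\sum_{j=1}^NM^t_{ij}=I_d,\\
&\M^t=I\quad\text{if }t>T_0.
\end{align}
\end{subequations}
Then $\eta_1,\eta_2\le q:=1-\alpha\xi<1$, both iterations converge to $\bt^*$,
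and
\begin{equation}\label{bounds}
\|\et^t\|\le U_t,\qquad\|\et^t_s\|\le V_t
\end{equation}
for all integers $0\le t\le K$. Moreover:

(a) If
\begin{equation}\label{C}
\eta_1^{T_0}g+\frac{1-\eta_1^{T_0}}{1+\eta_1}\,b_0<\eta_2^{T_0}g,
\end{equation}
then $\eta_1<\eta_2$. For $K=\infty$, the bound with transfer therefore tends
to zero geometrically faster than the bound without it:
\begin{equation*}
\|\et^t\|/V_t\le U_t/V_t=O\big((\eta_1/\eta_2)^t\big).
\end{equation*}

(b) If
\begin{equation}\label{Cp}
\eta_1^{T_0}g+\frac{1-\eta_1^{T_0}}{1-\eta_1}\,\beta<\eta_2^{T_0}g,
\end{equation}
then the conclusions of (a) hold, and in addition $U_{T_0}<V_{T_0}$.
\end{theorem}

\begin{proof}
Let $m_{uv}$ be the scalar entries of $\M^t$. By \eqref{Mc}, every
$x\in\mathbb R^{dN}$ satisfies
\begin{align}
0\le x^\top(I-\M^t)x&=\sum_{u<v}m_{uv}(x_u-x_v)^2\nonumber\\
&\le2\sum_u(1-m_{uu})x_u^2\le\|x\|^2.\label{sos}
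\end{align}
Hence $0\preceq\M^t\preceq I$, and
$-\alpha LI\preceq\M^t-\alpha H(\bt)\preceq qI$ for every $\bt$. As
$\alpha L<\frac12<q$, we get $\rho(\M^t-\alpha H(\bt))\le q$. The same holds
with $I$ in place of $\M^t$, so $\eta_1,\eta_2\le q$.

Substituting \eqref{mh} into \eqref{mtgd} and \eqref{gd} yields
\begin{equation}\label{rec}
\begin{aligned}
\et^{t+1}&=(\M^t-\alpha H^t)\et^t-(I-\M^t)\bt^*,\\
\et_s^{t+1}&=(I-\alpha H_s^t)\et_s^t.
\end{aligned}
\end{equation}
Taking norms gives \eqref{bounds} by induction. For $t>T_0$, each step
multiplies both error norms by at most $q$, so they tend to zero.

Since $\eta_1<1$, each of \eqref{C} and \eqref{Cp} has the form
\begin{equation*}
0\le c<(\eta_2^{T_0}-\eta_1^{T_0})\,g,
\end{equation*}
where $c$ is its second term. This forces $\eta_1<\eta_2$ and $r\ge g>0$. By
\eqref{U}, $U_t=O(\eta_1^t)$ as $t\to\infty$, which proves (a). Under
\eqref{Cp}, summing \eqref{U} and using $g\le r$ gives
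$U_{T_0}=\eta_1^{T_0}r+c<\eta_2^{T_0}r=V_{T_0}$, which proves (b).
\end{proof}

The proof of the theorem is now complete. The remaining material explains its
scope.

\subsection{The Corrected Condition}
Condition \eqref{Cp} can be checked in terms of $b_0$. Let $\bar\theta$ be the
average of the $\theta_i^*$. The matrix $I-\M^t$ annihilates the vector with all
blocks equal to $\bar\theta$, and its norm is at most one by \eqref{sos}. Thus
\begin{equation*}
\beta^2\le\sum_i\|\theta_i^*-\bar\theta\|^2
=\frac1N\sum_{i<j}\|\theta_i^*-\theta_j^*\|^2\le\frac{N-1}2\,b_0^2.
\end{equation*}
So (b) holds under the printed condition after two changes: $1+\eta_1$ becomes
$1-\eta_1$, and $b_0$ becomes $\sqrt{(N-1)/2}\,b_0$. For $N\le3$, the first
change suffices. No change is needed if
$\beta\le b_0(1-\eta_1)/(1+\eta_1)$.

Both conditions account for $T_0$ transfer steps, whereas \eqref{Mc} permits one
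more, at $t=T_0$. If $\M^{T_0}=I$, the advantage in (b) persists at every
$t\ge T_0$, because the two errors are then bounded by $q^{t-T_0}U_{T_0}$ and
$q^{t-T_0}V_{T_0}$.

\subsection{Worst-Case Errors for Quadratic Objectives}
When the objectives are quadratic, the bound $V_t$ is attained. The theorem then
compares the two methods themselves.

\begin{corollary}\label{quad}
In Theorem~\ref{main}(b), suppose that every $f_i$ is quadratic, the matrices
$\M^t$ are fixed in advance, $\M^{T_0}=I$, and $K=T_0$. Put
$\kappa=U_{T_0}/V_{T_0}<1$. Then, for all $t\ge T_0$,
\begin{equation*}
\max\|\et^t\|\le\kappa\max\|\et_s^t\|,
\end{equation*}
where both maxima run over all initial points within distance $r$ of $\bt^*$.
\end{corollary}

\begin{proof}
The matrix $H$ is constant, so $\eta_1$, $\beta$, and
$\eta_2=\rho(I-\alpha H)$ do not depend on the initial point. By \eqref{rec},
the left maximum is at most $\eta_2^{t-T_0}U_{T_0}=\kappa\eta_2^tr$. The right
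maximum equals $\rho((I-\alpha H)^t)\,r=\eta_2^tr$.
\end{proof}

\subsection{When One Transfer Step Contracts More}
The proof in \cite{bgo} passes through a strict comparison of spectral radii for
a single step. Theorem~\ref{main} does not need it, but \eqref{sos} also tells
us exactly when it holds.

\begin{proposition}\label{gap}
Under the standing assumptions of Theorem~\ref{main}, let $\M=\M^t$ and
$H=H^t$, and let $h$ be the least eigenvalue of $H$. Then
\begin{equation*}
\rho(\M-\alpha H)\le1-\alpha h=\rho(I-\alpha H),
\end{equation*}
with equality if and only if $\M x=x$ and $Hx=hx$ for some $x\ne0$.
\end{proposition}

\begin{proof}
The matrix $I-\alpha H$ is positive definite, so its spectral radius is
$1-\alpha h$. For a unit vector $x$, the number $x^\top(\M-\alpha H)x$ is at
least $-\alpha L>-(1-\alpha h)$, and it equals
\begin{equation*}
(1-\alpha h)-x^\top(I-\M)x-\alpha\,x^\top(H-hI)x.
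\end{equation*}
Both subtracted forms are positive semidefinite. They vanish together exactly
when $\M x=x$ and $Hx=hx$.
\end{proof}

If $d=1$ and the graph of positive transfer coefficients is connected, then
\eqref{sos} shows that $\M$ fixes only constant vectors. In that case, two
unequal blocks of $H$ make the inequality strict, as claimed in \cite{bgo}. The
claim does not extend to $d=2$. For the blocks $\operatorname{diag}(1,2)$ and
$\operatorname{diag}(1,3)$, the vector $x=(1,0,1,0)^\top$ gives equality for
every admissible $\M$.

\section{Synthetic Examples}

In both examples, $d=1$ and $T_0=1$. The subproblems come in pairs, $\M^0$
replaces the two parameters of each pair by their average, and $\M^t=I$ for
$t\ge1$. Thus \eqref{Mc} holds. The two blocks of $H^t$ in a pair differ at
every $t$, so the extra assumptions of \cite{bgo} hold as well.

\subsection{Two Quadratic Subproblems}
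Take $K=1$, $L=11$, $\alpha=1/24$, and
\begin{equation*}
f_1(x)=\tfrac12x^2,\quad f_2(x)=\tfrac{11}2(x-1)^2,\quad
\bt^0=(0,1+r)^\top.
\end{equation*}
Then $g=r$, $b_0=1$, and $\beta=1/\sqrt2$. The matrix
\begin{equation*}
\M^0-\alpha H=\frac1{24}\begin{pmatrix}11&12\\12&1\end{pmatrix}
\end{equation*}
has eigenvalues $19/24$ and $-7/24$, so $\eta_1=19/24$, while $\eta_2=23/24$.
Condition \eqref{C} reads $5/43<r/6$, and \eqref{Cp} reads $1/\sqrt2<r/6$.
Transfer moves the first parameter from its minimizer to $(1+r)/2$. Hence, for
$t\ge1$,
\begin{equation*}
\|\et^t\|\ge\frac{1+r}2\Big(\frac{23}{24}\Big)^{t-1},\qquad
\|\et_s^t\|=r\Big(\frac{13}{24}\Big)^t.
\end{equation*}

For $r=1$, condition \eqref{C} holds, and yet
\begin{equation*}
\|\et^t\|>V_t>\|\et_s^t\|\quad\text{for every }t\ge1.
\end{equation*}
The printed condition therefore cannot give a bound below $V_{T_0}$. Since
$\beta<b_0$ here, replacing $b_0$ by $\beta$ is not enough: the denominator
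$1+\eta_1$ has to change.

For $r=5$, condition \eqref{Cp} holds, and Corollary~\ref{quad} shows that
transfer improves the worst case. From this particular initial point, however,
$\|\et^t\|/\|\et_s^t\|\to\infty$.

\subsection{Many Subproblems and an Arbitrary Horizon}
The next example works for every $K$, including $K=\infty$. It also shows that
correcting the denominator alone is not enough. Take $L=3$, $\alpha=1/10$, and
$n=75^2$ copies of the pair
\begin{equation*}
f_1(x)=x^2-\cos x,\qquad f_2(x)=\tfrac54(x+\pi)^2,
\end{equation*}
each started at $(\pi,-\pi)$. The minimizers are $(0,-\pi)$, so $b_0=\pi$,
$r=75\pi$, and $g=50\pi$. The blocks of $H$ are $2+(\sin x)/x$ and $5/2$, where
$x$ is the first parameter of the pair. On each pair,
\begin{equation*}
\M^0-\alpha H^0=\begin{pmatrix}0.3&0.5\\0.5&0.25\end{pmatrix},
\end{equation*}
with spectral radius $(11+\sqrt{401})/40\in(0.75,0.78)$. The first MTGD step
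moves each pair to $(-\pi/5,0)$.

A step without transfer multiplies the second error of a pair by $0.75$, and
the first by $0.8-0.1(\sin x)/x$. The latter factor lies in $[0.7,0.8]$ for
$|x|\le\pi$, equals $0.8$ at $x=\pi$, and lies in $[0.7,0.71]$ for
$|x|\le\pi/5$. Consequently, $\eta_1<0.78$ and $\eta_2=0.8$ for every $K$,
whichever trajectory is used to define $\eta_2$. It follows that
$(\eta_2-\eta_1)g>\pi=b_0$. So \eqref{C} holds, even with $1-\eta_1$ as its
denominator.

Nevertheless, the second parameters alone give
\begin{equation*}
\|\et^t\|\ge0.75^{\,t-1}r\qquad(t\ge1).
\end{equation*}
In particular, $\|\et^{T_0}\|\ge r>V_{T_0}$. Without transfer, the second
parameters stay at their minimizers and the first ones tend to zero, so
$\|\et_s^{t+1}\|/\|\et_s^t\|\to0.7$. Hence $\|\et^t\|/\|\et_s^t\|\to\infty$.
Thus, for every horizon, Theorem~\ref{main}(a) cannot be strengthened to a
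comparison of individual runs.

\section{Conclusion}
We have given a short proof of the faster-convergence theorem for MTGD, as a
comparison of guarantees. A sum of squares shows that each step contracts, and
the condition on $T_0$ then supplies the strict gap between the rates. The gap
holds under the original hypotheses. The tighter bound at $T_0$ is false as
printed and holds with a corrected constant, in which case transfer strictly
reduces the worst-case error on quadratic objectives. Neither condition ensures
that transfer helps from a given initial point, since mixing can disturb a
subproblem that is already solved.

\end{document}
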